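# Smoothed Complexity of Constant-horizon Constrained POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained and chance-constrained partially observable Markov decision processes, (C)C-POMDPs, model planning under a bound on expected cost or on the probability of failure. For a constant horizon, finding an optimal deterministic plan is NP-hard by a reduction from knapsack, and the problem has a Fully Polynomial Time Approximation Scheme (FPTAS). Knapsack becomes easy when its numbers are slightly randomized. We ask whether the same happens to planning when the numbers of the *model* are randomized. Our first result is that it does not. With full observability and horizon ten, exact planning stays NP-hard after every nonzero number is multiplied by an independent uniform factor from $[1,2]$ and the distributions are renormalized. Unless NP = RP, no polynomial-time algorithm succeeds even with inverse-polynomial probability. Second, the fully observable horizon-two case, where the knapsack reduction takes place, is solvable in smoothed polynomial time. Third, C-POMDP is solvable in smoothed polynomial time at every constant horizon if the model is positive and is perturbed afresh at each time step.

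## 1 Introduction

An agent that plans under uncertainty must often respect a limit while it collects reward. The *constrained* POMDP (C-POMDP) bounds an expected penalty [Poupart *et al.*, 2015], and the *chance-constrained* POMDP (CC-POMDP) bounds the probability of failure [Santana *et al.*, 2016].

Khonji, Jasour and Williams [2019] studied deterministic plans with a constant horizon. They wrote both problems as an integer linear program (ILP) with one knapsack constraint, gave an FPTAS, and proved NP-hardness for fully observable instances of horizon two. Approximation schemes have since been obtained for durative actions [Khonji, 2023] and for fully observable models with long horizons [McMahan, 2024]. Khonji *et al.* read their reduction as evidence that most instances cannot be solved exactly. However, it stores a knapsack instance in the low-order digits of the model, which in applications are estimation noise. Is exact planning still hard when those digits are random?

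Smoothed analysis [Spielman and Teng, 2004] suggests that it is not. Knapsack with perturbed profits takes expected polynomial time [Beier and Vöcking, 2004]. More generally, a binary linear optimization problem with independently perturbed coefficients has polynomial smoothed complexity if and only if it has a randomized pseudo-polynomial algorithm [Beier and Vöcking, 2006]. This applies to the planning ILP if each coefficient receives its own noise. But those coefficients are polynomials in far fewer model parameters, so noise in the model leaves them dependent. The extension to polynomial objectives in [Brunsch and Röglin, 2015] also perturbs coefficients independently.

Known lower bounds do not settle the question either. Christ and Yannakakis [2023] perturb the nonzero probabilities and rewards of an MDP, as we do, and prove lower bounds for policy iteration. Subset sum stays NP-hard when items are deleted at random [Reichman and Shinkar, 2015], but the surviving numbers are exact. Number partitioning with random numbers is hard under a subexponential assumption on lattice problems [Vafa and Vaikuntanathan, 2025].

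This work shows that exact planning remains hard under the assumption NP ≠ RP alone, even for noise of constant size. We know of no earlier natural problem that has an FPTAS and stays NP-hard under such noise. The usual proof strategy, a gap in the objective too wide for the noise to close, is unavailable because the FPTAS would detect the gap. We instead encode a formula in the *number of distinct values* that plans can attain. Two histories that use the same random transitions in different orders have equal probability under every perturbation. In our construction, contradictory choices of literals create such coincidences and so attain fewer values. The value that best fits a random risk budget therefore comes, with overwhelming probability, from a satisfying assignment.

Sec. 2 defines the problems and the noise model. Sec. 3 proves three lemmas on perturbed probabilities. Sec. 4 proves the hardness theorem. Sec. 5 gives exact smoothed polynomial-time algorithms for horizon two and for positive layered models.

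## 2 Problem Definition

We follow the model of [Khonji *et al.*, 2019]. The horizon $h$ is a constant throughout.

**Definition 2.1** ((C)C-POMDP). *A POMDP has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, transition probabilities $T(s,a,s')$, observation probabilities $O(o,s)$, rewards $U(s,a)\ge0$ and an initial belief $b_0$. The agent takes at most $h$ actions and receives an observation between consecutive actions. A C-POMDP adds penalties $U'(s,a)\ge0$ and a bound $C'$ on the expected total penalty. A CC-POMDP adds a set of risky states and a bound $\Delta$ on the probability of visiting one, counting the state reached by the last action.*

The model is *fully observable* if each observation is the current state. Histories form an And-Or tree of polynomial size. The empty history and those ending in an observation are *Or nodes*. Those ending in an action are *And nodes*.

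**Definition 2.2** (Plan). *A plan is a set $\pi$ of And nodes that contains all And ancestors of its members and at most one child of each Or node.*

A plan is thus deterministic and history dependent, and it may stop early. Both problems take the form
$$\max_\pi\ \sum_{q\in\pi}u_q\quad\text{subject to}\quad\sum_{q\in\pi}r_q\le C .$$
Here $u_q\ge0$ is the expected reward contributed by the last action of $q$, and the *cost* $r_q\ge0$ is its contribution to the penalty or risk.

Let $N$ be the encoding length of an instance $M$, with all tables written explicitly. Let the noise level $\sigma\in(0,1]$ be the reciprocal of an integer.

**Definition 2.3** (Perturbation). *Multiply every entry of $T,O,b_0,U,U'$, and the budget, by its own independent factor, uniform on $[1,1+\sigma]$. Then renormalize each probability distribution. The result is the real $\sigma$-perturbation of $M$. The $\sigma$-perturbation of $M$, which is the input to an algorithm, is obtained in the same way after rounding each factor down to the grid $1+\sigma2^{-N^3}\mathbb Z$.*

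Zeros remain zero, so impossible transitions remain impossible and deterministic ones remain deterministic. This is a multiplicative version of the structured model of [Christ and Yannakakis, 2023].

**Definition 2.4.** *An algorithm runs in smoothed polynomial time on a class of instances if it is always correct and, for every $M$ in the class and all $\sigma,\delta\ge2^{-N}$, it solves the $\sigma$-perturbation of $M$ within $\mathrm{poly}(N,1/\sigma,1/\delta)$ steps with probability at least $1-\delta$.*

## 3 Sums of Perturbed Probabilities

A *perturbed uniform distribution* on $m$ outcomes is a vector $(\xi_j/\sum_i\xi_i)_{j\le m}$, where the $\xi_j$ are independent and uniform on $[1,1+\sigma]$.

### 3.1 Separating Values

The first lemma is a standard, elementary relative of the inequality of [Carbery and Wright, 2001].

**Lemma 3.1.** *Let $f$ be a nonzero polynomial with integer coefficients and degree at most $d$. Evaluate it at independent random variables with densities at most $\phi$. For $0<\varepsilon\le1$,*
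$$\Pr(|f|<\varepsilon^d)\le2d\phi\varepsilon .$$

*Proof.* We use induction on the number of variables. A nonzero integer constant has absolute value at least 1. Otherwise, some variable $\xi$ has degree $e\ge1$. Its leading coefficient $g$ is a nonzero integer polynomial of degree at most $d-e$ in the other variables. By induction, $|g|\ge\varepsilon^{d-e}$ except with probability $2(d-e)\phi\varepsilon$.

Fix the other variables so that this holds. Except with probability $2e\phi\varepsilon$, the variable $\xi$ is at distance at least $\varepsilon$ from all $e$ complex roots. In that case $|f|\ge\varepsilon^d$. □

**Lemma 3.2.** *Let $Z\subset[0,1]$ consist of $L$ points at pairwise distances at least $\gamma$. Let $y$ be a perturbed uniform distribution on $K$ outcomes, and put $\lambda=\delta\sigma\gamma/(8KL^K)$. With probability at least $1-\delta$, the set $\{\sum_ky_kz_k: z\in Z^K\}$ contains at least $L^K/2$ points at pairwise distances greater than $\lambda$.*

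*Proof.* Let $z\ne z'$. If their sums are within $\lambda$, then $|\sum_k\xi_k(z_k-z_k')|\le2K\lambda$. Choose $k$ with $z_k\neq z'_k$. Given the other factors, the inequality confines $\xi_k$ to an interval of length at most $4K\lambda/\gamma$. It therefore has probability at most $\delta/(2L^K)$.

Hence the expected fraction of vectors $z$ whose sum is within $\lambda$ of another vector's sum is at most $\delta/2$. Apply Markov's inequality. □

### 3.2 Covering the Budget

Write $\Sigma(x)$ for the set of subset sums of a vector $x$. The next lemma says that translating a small set by random subset sums covers almost all of a fixed interval. Its doubling step adapts the argument of [Lueker, 1998]. We work with pairs of outcomes so that the normalization can be held fixed.

**Lemma 3.3.** *Let $E\subseteq[0,1/40]$ have Lebesgue measure at least $\mu>0$. Let $m\ge1280/\sigma$ be a multiple of 40, and let $x$ be a perturbed uniform distribution on $m$ outcomes. The expected measure of $[1/8,4/5]\setminus(E+\Sigma(x))$ is at most $3e^{-m/5120}/\mu$.*

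*Proof.* Put $\nu=m/40$, $\omega=\sigma/2$ and $W=\sum_j\xi_j\ge40\nu$. We multiply all lengths by $W$. Split the factors into a first block of $\nu$ pairs, a second block of $\nu$ pairs, and the remainder. Condition on the sum of each pair in the first block and on all factors outside that block. This fixes $W$.

*Doubling.* By averaging, there is an interval $I=[a,a+\omega]$, with $0\le a\le W/40$, of which $WE$ occupies at least a fraction $\mu$.

The differences $D_j=\xi_{2j}-\xi_{2j-1}$, $j\le\nu$, are conditionally independent. Each is uniform on an interval $[-\ell_j,\ell_j]$, where $\ell_j=\sigma-|\xi_{2j-1}+\xi_{2j}-2-\sigma|$. Call pair $j$ *wide* if $\ell_j\ge\omega$. Before conditioning, the pairs are wide independently with probability $3/4$. Define
$$B_0=WE\cap I,\qquad B_j=B_{j-1}\cup\big((B_{j-1}+D_j)\cap I\big),\qquad f_j=|B_j|/\omega .$$

Given $B_{j-1}$, write $f=f_{j-1}$ and $g=f_j-f$, so that $0\le g\le f$. If pair $j$ is wide, $D_j$ has density at least $1/(4\omega)$ on $[-\omega,\omega]$. Each point of $I\setminus B_{j-1}$ is then covered with probability at least $f/4$, so $\mathbb E g\ge f(1-f)/4$. It follows that
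$$\mathbb E\Big[\frac1{f_j}-1\Big]\le\frac1f-1-\frac{\mathbb Eg}{2f^2}\le\frac78\Big(\frac1f-1\Big).$$
The quantity $1/f_j-1$ never increases, and it is at least $1-f_j$. Removing the conditioning gives
$$\mathbb E[1-f_\nu]\le\frac1\mu\Big(\frac14+\frac34\cdot\frac78\Big)^\nu\le\frac{e^{-\nu/128}}\mu. \tag{1}$$
Let $s_1=\sum_{j\le\nu}\xi_{2j-1}\le2\nu$. Every point of $B_\nu+s_1$ is a point of $WE$ plus a subset sum of the first block.

*Tiling.* Call a pair in the second block *narrow* if its absolute difference lies in $[\sigma/4,\sigma/2]$. This has probability $5/16$. By Hoeffding's inequality, there are at least $\nu/4\ge8/\sigma$ narrow pairs, except with probability $e^{-\nu/128}$. Assume that there are.

Take the smaller member of each narrow pair, and then exchange these for the larger members one at a time. The sum starts at a value at most $2\nu$ and rises by at least 2, in steps of at most $\omega$. The prefix sums of the remainder rise from 0 to at least $W-8\nu$, in steps of at most 2. So every point of $[2\nu,W-8\nu]$ lies at most $\omega$ above a subset sum $s$ of the factors outside the first block.

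Since $W\ge40\nu$, the intervals $I+s_1+s$ cover $[W/8,4W/5]$. A minimal subcover lies in $[0,W]$ and covers no point more than twice, so its total length is at most $2W$. The set $WE+\Sigma(\xi)$ misses at most a fraction $1-f_\nu$ of each of these intervals. Dividing by $W$, using (1), and adding the exceptional probability proves the lemma. □

## 4 Hardness of Smoothed CC-POMDP

**Theorem 4.1.** *Fix a noise level $\sigma\le1$ and a constant $c>0$. Suppose that a randomized polynomial-time algorithm, for every CC-POMDP $M$, finds an optimal plan of the $\sigma$-perturbation of $M$ with probability at least $N^{-c}$. Then NP = RP. This holds even if $M$ is fully observable, has horizon 10 and four actions, and all its transition distributions are uniform on their supports.*

Satisfiability is NP-complete when every clause has at most three literals and every variable occurs at most three times [Tovey, 1984]. After pure literals are eliminated, every literal occurs at most twice. Let $\Psi$ be such a formula with $n$ clauses. We may assume that $n$ exceeds a suitable constant.

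### 4.1 The Gadget

Form a directed graph whose vertices are the literal occurrences of $\Psi$ and three dummies. Each occurrence points to all occurrences of the opposite literal, and to enough dummies to have out-degree two. Each dummy points to the other two. The graph has no loops.

The instance $M$ has actions $a_0,\dots,a_3$ and the transitions below. The integers $K$ and $m$ are chosen in Sec. 4.3.

| State | Action | Next state (uniform if several) | Perturbed probabilities |
|---|---|---|---|
| $H$ | $a_0$ | $C_1,\dots,C_n$ | $p_i$ |
| $C_i$ | $a_\ell$, $\ell\ge1$ | the $\ell$-th occurrence in clause $i$ | 1 |
| $C_i$ | $a_0$ | $Y$ | 1 |
| vertex $v$ | $a_0$ | the two out-neighbors $w$ of $v$ | $T_{vw}$ |
| vertex $v$ | $a_1$ | $H$ | 1 |
| $Y$ | $a_0$ | $Y_1,\dots,Y_K$ | $y_k$ |
| $X$ | $a_0$ | $X_1,\dots,X_m$ | $x_j$ |
| $Y_k$ or $X_j$ | $a_0$ | $G$ | 1 |
| $G$ | $a_0$ | *fail*, *done* | $\rho,\ 1-\rho$ |

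The states *fail* and *done* are absorbing, and only *fail* is risky. All other state-action pairs lead to *done*. The only nonzero reward is $U(G,a_0)=1$, and we call this action at $G$ *gambling*. Set $b_0(H)=1/100$, $b_0(X)=99/100$, $\Delta=1/10$ and $h=10$.

From now on all parameters denote their perturbed values. Write $\alpha=b_0(H)$ and $\beta=b_0(X)$. Then
$$\alpha\ge\tfrac1{199},\qquad \tfrac\alpha\beta\le\tfrac2{99},\qquad \rho\in[\tfrac13,\tfrac23],\qquad \Delta\in[\tfrac1{10},\tfrac15]. \tag{2}$$

Let $\Gamma(\pi)$ be the probability that plan $\pi$ gambles. Its reward is $U(G,a_0)\Gamma(\pi)$ and its risk is $\rho\Gamma(\pi)$. Put $t=\Delta/\rho$. An optimal plan is one that minimizes the *slack* $t-\Gamma(\pi)$ subject to keeping it nonnegative.

The intended runs from $H$ visit the following states at times $1,\dots,10$:
$$H,\ C_i,\ v_i,\ w,\ w',\ H,\ C_j,\ Y,\ Y_k,\ G. \tag{3}$$
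The *selection* of a plan is $\mathbf v=(v_1,\dots,v_n)$, where $v_i$ is the occurrence that it enters from $C_i$ at time 2. We set $v_i=\bot$ if it enters none. A selection is *satisfying* if it contains no $\bot$ and no two opposite literals. Such a selection exists exactly when $\Psi$ is satisfiable.

### 4.2 Counting Values

A vertex $v$ has four two-step walks $v\to w\to w'$. Their probabilities $T_{vw}T_{ww'}$ add up to 1. Let $F_v$ be the set of subset sums of these four terms, and let $F_\bot=\{0,1\}$. Define
$$Z(\mathbf v)=\Big\{\sum_{i,j=1}^np_ip_jf_{ij}\ :\ f_{ij}\in F_{v_i}\Big\}.$$
We regard these as sets of *functions* of the distributions $p$ and $T_{v\cdot}$. Two expressions are identified if they agree for all such distributions. All the functions take values in $[0,1]$.

**Lemma 4.2.** *Every plan with selection $\mathbf v$ satisfies*
$$\Gamma(\pi)=\alpha\sum_{k=1}^Ky_kz_k+\beta\sum_{j\in J}x_j \tag{4}$$
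*for some $z_1,\dots,z_K\in Z(\mathbf v)$ and $J\subseteq\{1,\dots,m\}$. If $\mathbf v$ contains no $\bot$, every such expression is attained by a plan with selection $\mathbf v$.*

*Proof.* The runs from $X$ give the second term. Consider the runs that start with $H,C_i$ and gamble after visiting $Y_k$. If $v_i=\bot$, their total probability is either 0 or $\alpha y_kp_i=\alpha y_k\sum_jp_ip_j$.

Otherwise, such a run walks some number $\ell$ of steps from $v_i$, returns to $H$, and reaches a state $C_j$ at time $5+\ell$. To gamble by time 10, it must leave a clause state for $Y$ by time 7. Entering the graph again would delay the next clause state until time 8 or later. Hence $\ell\le2$ and the run goes from $C_j$ directly to $Y$.

For fixed $i,j,k$, none of the walks used is a proper prefix of another, because the plan is deterministic. Replacing each walk by all its extensions to length two preserves the total probability. This total is therefore $\alpha y_kp_ip_jf$ for some $f\in F_{v_i}$, which proves (4).

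Conversely, a plan can follow all the runs (3) and all the runs $X,X_j,G$, and decide separately for each of them whether to gamble. □

**Lemma 4.3.** *Let $L=16^n\,255^{\binom n2}$. If $\mathbf v$ is satisfying, then $|Z(\mathbf v)|=L$. Otherwise $|Z(\mathbf v)|\le0.76L$.*

*Proof.* A quadratic form is determined by its values on the probability simplex. Thus an element of $Z(\mathbf v)$ determines, and is determined by, the functions $f_{ii}$ and $f_{ij}+f_{ji}$ for $i<j$. Consequently
$$|Z(\mathbf v)|=\prod_i|F_{v_i}|\ \prod_{i<j}|F_{v_i}+F_{v_j}| .$$

We always have $|F_u|\le16$. Since every $F_u$ contains 0 and 1, we also have $|F_u+F_v|\le255$. An entry $\bot$ lowers one factor from 16 to 2. If $u$ and $v$ are opposite literals, the walks $u\to v\to u$ and $v\to u\to v$ both have probability $T_{uv}T_{vu}$. Then
$$|F_u+F_v|\le3\cdot2^6=192<0.76\cdot255 .$$
This proves the second claim.

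Now let $u\ne v$ be occurrences that are not opposite. Suppose $f+g=f'+g'$, with $f,f'\in F_u$ and $g,g'\in F_v$. Let $w_1,w_2$ be the out-neighbors of $u$, and write
$$f-f'=T_{uw_1}d_1+(1-T_{uw_1})d_2 .$$
Here $d_i$ is a combination of the two probabilities out of $w_i$, with coefficients in $\{-1,0,1\}$.

The function $g'-g$ does not depend on $T_{uw_1}$, because $u$ is neither $v$ nor an out-neighbor of $v$. So $d_1=d_2$. These two functions depend on different distributions, so both equal a constant $e$, and all four coefficients of $f-f'$ equal $e$. By symmetry, so do the four coefficients of $g'-g$.

Among the 256 pairs of subsets, the only coincidence is therefore between (all, none) and (none, all). Hence $|F_u+F_v|=255$ and $|F_u|=16$. □

### 4.3 Proof of Theorem 4.1

Set
$$\delta=2^{-n},\qquad \gamma=\frac1{4n^2}\Big(\frac{\delta\sigma}{72L^2}\Big)^4,\qquad K=3(m+2n),\qquad \mu=\frac{\delta\sigma\gamma}{3200K},\qquad \eta=\frac{2\mu}{L^K}.$$
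Let $m$ be the least multiple of 40 such that
$$m\ge\max(n^2,1280/\sigma)\quad\text{and}\quad 30e^{-m/5120}\le\delta\sigma\mu. \tag{5}$$
Since $\log_2L\le4n^2$, we have $m,K=O(n^2+1/\sigma)$. So $M$ can be built in polynomial time.

We first analyze the real perturbation. Given all parameters other than $\Delta$, both $t$ and $t/\beta$ have density at most $10/\sigma$. By (2), $t/\beta\in[1/8,4/5]$.

*Step 1: except with probability $\delta$, every plan with $|t-\Gamma(\pi)|\le4\eta$ has a satisfying selection.*

There are at most $4^n$ selections. By Lemmas 4.2 and 4.3, the plans whose selections are not satisfying attain at most
$$4^n2^m(0.76L)^K\le L^K$$
values of $\Gamma$, where we used $0.76^3<1/2$. These values do not depend on $\Delta$. The probability that one is within $4\eta$ of $t$ is at most $L^K\cdot8\eta\cdot10/\sigma=160\mu/\sigma\le\delta$.

*Step 2: if $\Psi$ is satisfiable, then except with probability $3\delta$ some plan has slack in $[\eta,2\eta]$.*

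Fix a satisfying selection $\mathbf v$. Write $p_i=\xi_i/\sum_j\xi_j$, and use one walk probability per vertex as a free variable. Each walk probability has the form $\xi/(\xi+\xi')$. Its derivative in $\xi$ is at least $1/9$, so its density is at most $9/\sigma$.

For distinct $z,z'\in Z(\mathbf v)$, the expression $(\sum_j\xi_j)^2(z-z')$ is a nonzero integer polynomial of degree at most 4 in these independent variables. Apply Lemma 3.1 with $\varepsilon=\delta\sigma/(72L^2)$ to all pairs, and use $\sum_j\xi_j\le2n$. Except with probability $\delta$, the $L$ elements of $Z(\mathbf v)$ take values at pairwise distances at least $\gamma$.

Next apply Lemma 3.2, in which $\lambda=200\eta$. Except with a further probability $\delta$, at least $L^K/2$ of the numbers $s=\alpha\sum_ky_kz_k$ are more than $\alpha\lambda>\eta$ apart. Let $E$ be the union of their intervals $[s+\eta,s+2\eta]$. Its measure is at least $\eta L^K/2=\mu$. The set $E/\beta$ has at least the same measure, and by (2) it lies in $[0,1/40]$.

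This set is independent of $x$ and $\Delta$. By Lemma 3.3 and (5),
$$\Pr\big(t/\beta\notin E/\beta+\Sigma(x)\big)\le\frac{10}\sigma\cdot\frac{3e^{-m/5120}}\mu\le\delta .$$
Outside this event, $t$ exceeds an expression (4) by an amount in $[\eta,2\eta]$. Lemma 4.2 supplies the plan.

*Step 3: rounding and decoding.*

The probability of a run is a product of a bounded number of model entries. Rounding the factors changes each entry by a relative amount $O(2^{-N^3})$. It therefore changes $t$ and every $\Gamma(\pi)$ by $O(2^{-N^3})$. Since $\log(1/\eta)=O(N^2)$, every slack changes by at most $\eta/2$ once $n$ is large.

Suppose that $\Psi$ is satisfiable and the conclusions of Steps 1 and 2 hold. The rounded instance then has a feasible plan with slack at most $5\eta/2$. Each of its optimal plans thus has slack of absolute value at most $3\eta$ before rounding. By Step 1, its selection is satisfying.

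One run of the assumed algorithm therefore yields a satisfying selection with probability at least $N^{-c}-4\cdot2^{-n}$, which is inverse-polynomial in $n$. Repeat it polynomially many times with fresh perturbations, and accept if a satisfying selection appears. This procedure never accepts an unsatisfiable formula. Hence NP = RP. □

**Corollary 4.4.** *Theorem 4.1 also holds (i) for C-POMDP, (ii) when plans must act until the horizon, and (iii) for finding a $(1-2^{-N^a})$-approximate plan, for any fixed $a>0$. Moreover, computing the optimal value in polynomial time with probability $2/3$ would imply NP ⊆ BPP.*

*Proof.* For (i), use the single nominal penalty $U'(G,a_0)=1/3$ and the budget $C'=1/10$. Their perturbed values play the roles of $\rho$ and $\Delta$ in (2).

For (ii), extend any stopped plan by playing $a_1$, which never gambles.

For (iii), a $(1-\eta)$-approximate plan has slack at most $7\eta/2$, so Step 1 still applies. Add unreachable states until $2^{-N^a}\le\eta$.

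Finally, the optimal value determines the optimal slack. With probability at least $1-4\delta$, this is at most $5\eta/2$ if $\Psi$ is satisfiable and greater than $7\eta/2$ otherwise. □

## 5 Algorithms

We give two classes on which noise does remove the hardness.

### 5.1 Horizon Two

The first class contains the hard instances of [Khonji *et al.*, 2019]. The proof adapts the isolation argument of [Beier and Vöcking, 2006] to multiplicative noise.

**Proposition 5.1.** *Fully observable (C)C-POMDP with $h=2$ is solvable in smoothed polynomial time.*

*Proof.* Try each feasible first action $a$, and keep the best result. What remains is a multiple-choice knapsack problem with at most $N$ items $j=(s,a')$ and profits $u_j=\Pr(s\mid a)U(s,a')$. Discard the items of zero profit, and condition on all factors except those of $U$. Each profit now has its own independent factor, and feasibility is fixed.

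Let $V_j^1$ and $V_j^0$ be the best profits with and without item $j$. If $j$ fits, $V_j^1-V_j^0-u_j$ does not depend on the factor of $j$. Hence
$$\Pr\big(|V_j^1-V_j^0|\le\varepsilon u_j\big)\le4\varepsilon/\sigma+2^{-N^3}.$$
For $\varepsilon=\delta\sigma/(8N^2)$, with probability at least $1-\delta$ none of these events occurs, for any $a$ or $j$.

Decide the items in order of decreasing profit. At item $j$, the undecided items have total profit at most $Nu_j$. The FPTAS for multiple-choice knapsack [Lawler, 1979] thus brackets the values of taking and of dropping $j$ in intervals of length $\varepsilon'u_j$, in time $\mathrm{poly}(N,1/\varepsilon')$. Halve $\varepsilon'$ until the intervals are disjoint, and make the better choice. An item that no longer fits is dropped.

All earlier choices agree with an optimal solution, so the two values differ by at least $|V_j^1-V_j^0|$. The halving therefore stops with $\varepsilon'=\Omega(\varepsilon)$. Running exhaustive search in parallel ensures termination on the exceptional inputs. □

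### 5.2 Positive Layered Models

Call a C-POMDP *layered* if its states form $h$ copies $\mathcal S_1,\dots,\mathcal S_h$ of a set $\{1,2,\dots\}$ with at least two elements, $b_0$ is supported on $\mathcal S_1$, and transitions lead from $\mathcal S_t$ to $\mathcal S_{t+1}$ for $t<h$. Transitions out of $\mathcal S_h$ play no role and are ignored.

Call the model *$\kappa$-positive* if all the permitted entries of $b_0$ and $T$, and all entries of $O,U,U'$, lie in $[\kappa,1]$. In particular, no observation reveals the state. Unrolling a positive POMDP over time gives such a model, and perturbing it amounts to drawing new noise at each step.

The *point* of a subplan is the pair $(\sum r_q,\sum u_q)$, summed over its And nodes. The algorithm is the dynamic program of [Nemhauser and Ullmann, 1969], run on the And-Or tree. To *prune* a list is to keep one representative of each Pareto-optimal point.

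**Algorithm 1** Pareto-DP

```
1: for each node q, from the leaves to the root:
2:    if q is an And node:
3:       start with the list {(r_q, u_q)}
4:       for each child: form all sums with the child's list, then prune
5:    else: prune the union of {(0,0)} and the children's lists
6: return the best plan in the root list whose cost is at most C
```

**Theorem 5.2.** *For every constant $h$, Pareto-DP solves $\kappa$-positive layered C-POMDPs in smoothed polynomial time, with polynomial dependence on $1/\kappa$.*

The algorithm is exact because replacing part of a plan by a dominating part cannot hurt. It remains to bound the lists.

An element of a family is *$\eta$-undominated* if no other element has cost lower by at least $\eta$ and reward higher by at least $\eta$. For $\eta>0$, Pareto-optimal elements are $\eta$-undominated. In a product of families, where points add, every subtuple of an $\eta$-undominated tuple is $\eta$-undominated.

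The first half of the next proof follows the counting method of [Beier *et al.*, 2007], modified to allow dependence within each class.

**Lemma 5.3.** *Let $\mathcal L_1,\dots,\mathcal L_m$ be nonempty classes of at most $P$ elements. Each element $\pi$ has a random nonnegative point $z(\pi)$, and different classes are independent. Suppose that every tuple has its point in $[0,R]^2$, and that $z(\pi)-z(\pi')$ has density at most $\phi$ in $\mathbb R^2$ whenever $\pi\ne\pi'$ are in the same class. There are $P'$ and $1/\eta'$, polynomial in $m,P,R,\phi,1/\delta$, such that with probability at least $1-\delta$ every product $\mathcal L_1\times\dots\times\mathcal L_j$ has at most $P'$ elements that are $\eta'$-undominated.*

*Proof.* Almost surely, distinct tuples differ in both coordinates. Let $\Pi_j$ be the Pareto set of the $j$-th product, ordered by cost. Two consecutive members $A,B$ differ in some class $i$, where they use, say, $\pi$ and $\pi'$.

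Fix $(i,\pi,\pi')$ and condition on the other classes of the product. Let $(w_1,p_1),(w_2,p_2),\dots$ be the Pareto points of their product, in increasing order. Put $(a,c)=z(\pi')-z(\pi)$. After subtracting $z(\pi)$, the points of $A$ and $B$ are $(w_k,p_k)$ and $(w_l+a,p_l+c)$ for some $k,l$.

The tuple $A$ has the highest reward among all tuples cheaper than $B$. So $k$ is the last index with $w_k<w_l+a$, and is determined by $l$ and $a$. For the same reason, if $l\ge2$ then
$$p_{l-1}+c\le p_k<p_l+c .$$
Since $|a|\le R$, this has probability at most $2R\phi(p_l-p_{l-1})$. Summing over $l$ and over $(i,\pi,\pi')$ gives
$$\mathbb E|\Pi_j|\le Q:=1+mP^2(1+2R^2\phi).$$
Set $P'=2mQ/\delta$. With probability at least $1-\delta/2$, all the sets $\Pi_j$ have size at most $P'$.

Call the members of $\Pi_{j-1}\times\mathcal L_j$ the *candidates* at step $j$, where $\Pi_0$ contains only the empty tuple. They include $\Pi_j$. Given the first $j-1$ classes, two candidates with different last components are within $\eta'$ in some coordinate with probability at most $8R\phi\eta'$. Set $\eta'=\delta/(16mR\phi(PP')^2)$. With probability at least $1-\delta$, the size bounds hold and no such pair occurs at any step.

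On this event, we show by induction on $j$ that distinct candidates differ by more than $\eta'$ in both coordinates, and that every $\eta'$-undominated tuple is in $\Pi_j$. Candidates with equal last components are separated by the induction hypothesis, and the others by the event. An $\eta'$-undominated tuple has its prefix in $\Pi_{j-1}$, so it is a candidate. If it were not in $\Pi_j$, a member of $\Pi_j$ would dominate it, by more than $\eta'$ in both coordinates. This is impossible. □

*Proof of Theorem 5.2.* Here "polynomial" means polynomial in $N,1/\sigma,1/\kappa,1/\delta$. The Or nodes at time $t$ are those where the $t$-th action is chosen, and the And nodes at time $t$ are their children. A *partial product* at an And node is the family of tuples of subplans for its first $j$ children, for some $j$. We prove the following by downward induction on $t$.

*Claim.* For every $\delta\in(0,1)$ there are polynomially bounded $P$ and $1/\eta$ with this property. Under the real perturbation, with probability at least $1-\delta$, every Or node and every partial product at time $t$ has at most $P$ elements that are $\eta$-undominated.

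At time $h$, And nodes have no children and an Or node has $|\mathcal A|+1$ subplans. Let $t<h$, and take $P,\eta$ from the claim for time $t+1$ with failure probability $\delta/4$.

*Adding fresh noise.* Let $\theta$ list the free parameters: the entries of $U$ and $U'$, and all entries but the last of each distribution. The coordinates of every point are integer polynomials in $\theta$ of degree at most $2h$.

Put $\theta'=\theta+\varepsilon\zeta$, where $\zeta$ is uniform on the unit cube and independent of $\theta$. For $\varepsilon\le\kappa/(2N)$, this describes a valid model, with all points in $[0,3h]^2$. Each entry moves by at most $N\varepsilon$, so each point moves by at most $\mathrm{poly}(N)\,\varepsilon$.

The laws of $\theta$ and $\theta'$ are within $2N^2\varepsilon/(\sigma\kappa)$ in total variation. To see this, fix $\zeta$ and consider one distribution. Its unnormalized weights $w$ are uniform on a box with sides at least $\sigma\kappa$. The required shift $e$ satisfies $\sum_ie_i=0$ and $|e_i|\le N\varepsilon$. The linear map
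$$w\mapsto w+\Big(\sum_iw_i\Big)e$$
has determinant 1 and adds $e$ to the normalized vector. It moves each coordinate by at most $2N\varepsilon$, in a fixed direction. Each coordinate thus leaves its range with probability at most $2N\varepsilon/(\sigma\kappa)$. The same bound holds for the shifted entries of $U$ and $U'$, and summing over all entries gives the stated distance.

Choose an inverse-polynomial $\varepsilon$ for which this distance is at most $\delta/4$ and points move by at most $\eta/4$ in each coordinate. It now suffices to prove the claim for $\theta'$ with failure probability $3\delta/4$.

Condition on a value of $\theta$ that satisfies the claim at time $t+1$. Fix an And node at time $t$, with children $o=1,\dots,|\mathcal O|$. Let $\mathcal L_o$ be the set of subplans at child $o$ that are $\eta$-undominated under $\theta$. These sets are now fixed and have size at most $P$. They contain every subplan that is $\eta/2$-undominated under $\theta'$.

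*Nondegeneracy.* The point of $\pi\in\mathcal L_o$ is
$$z(\pi)=\sum_{s\in\mathcal S_{t+1}}O(o,s)\,b(s)\,V_\pi(s). \tag{6}$$
Here $b(s)$ is the joint probability of the And node's history and the next state $s$. The vector $V_\pi(s)$ is the expected penalty and reward of $\pi$ started from $s$. Neither depends on the observation probabilities of layer $t+1$. For distinct $\pi,\pi'\in\mathcal L_o$, define
$$D=b(1)b(2)\det\big[V_\pi(1)-V_{\pi'}(1),\ V_\pi(2)-V_{\pi'}(2)\big].$$

This is an integer polynomial of degree at most $4h$ in the free parameters. We show that it is nonzero. The factors $b(1),b(2)$ are positive in a positive model, so it suffices to find one substitution with nonzero determinant.

Take a shortest And node $q$ that belongs to exactly one of the subplans, say $\pi$. Let its last action be $a$, taken at time $t^*$. Make all transitions preserve the state's index, and make each layer up to $t^*$ emit the corresponding observation of $q$ with certainty. Let the only nonzero penalty and reward be $U'(1,a)=1$ and $U(2,a)=1$, both in layer $t^*$. The two subplans follow the same history until time $t^*$, when only $\pi$ plays $a$. The determinant is 1.

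Given $\theta$, the coordinates of $\theta'$ are independent with densities $1/\varepsilon$. Apply Lemma 3.1 and a union bound over the polynomially many choices of node, $o$, $\pi$ and $\pi'$. Except with probability $\delta/4$, all the values $1/|D|$ at $\theta'$ are polynomially bounded.

*Combining the children.* Condition further on all coordinates of $\theta'$ except the pairs $(O(o,1),O(o,2))$ of layer $t+1$, for $o<|\mathcal O|$. These pairs are independent and uniform on squares of side $\varepsilon$. By (6), the points of child $o<|\mathcal O|$ depend only on its own pair, and $z(\pi)-z(\pi')$ has density at most $1/(\varepsilon^2|D|)$.

Lemma 5.3 therefore applies to all children but the last. Apply it at every And node at time $t$, with total failure probability $\delta/4$, and obtain $P'$ and $\eta'$. If $|\mathcal O|=1$, take $P'=\eta'=1$. Put $\eta''=\min(\eta',\eta/2)$.

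An $\eta''$-undominated tuple has all its components in the sets $\mathcal L_o$. There are at most $P'$ choices for its part before the last child, and at most $P$ for the last child. So each partial product has at most $PP'$ such tuples, and each Or node has at most $1+|\mathcal A|PP'$ such subplans. This proves the claim.

Finally, apply the claim at each time with failure probability $\delta/h$. We may take $\kappa$ to be the smallest permitted entry, so $\kappa\ge2^{-N}$ and $1/\eta\le2^{O(N)}$. For large $N$, rounding the factors moves every point by less than $\eta/2$. A Pareto-optimal element of the rounded instance is then $\eta$-undominated in the real one. All lists in Pareto-DP thus have polynomial length, and their numbers have polynomial bit length. □

**Remark.** Layering alone does not keep the lists short. The horizon-three branch $X,X_j,G$ of Sec. 4.1 never revisits a state. Under the real perturbation it almost surely has $2^m$ Pareto points, because all its histories end in the same belief. Solving it is a random subset-sum problem. In Theorem 5.2, noise in the sensor separates those beliefs.

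## 6 Conclusion

We studied whether exact planning for constant-horizon (C)C-POMDP stays hard when the model is randomly perturbed. The known hardness at horizon two disappears. At horizon ten the problem is NP-hard for almost all perturbations, although it has an FPTAS. Thus the Beier–Vöcking characterization does not extend from noise in the coefficients of an integer program to noise in the model that generates them. Positive models perturbed at each time step are tractable at every constant horizon.

Two questions remain open. The first is the smallest horizon at which the fully observable problem is NP-hard under noise; it lies between three and ten unless NP = RP. The second is the complexity of positive models when the same perturbation is used at every time step.

## References

[Beier and Vöcking, 2004] R. Beier and B. Vöcking. Random knapsack in expected polynomial time. *Journal of Computer and System Sciences*, 69(3):306–329, 2004.

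[Beier and Vöcking, 2006] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881, 2006.

[Beier *et al.*, 2007] R. Beier, H. Röglin, and B. Vöcking. The smoothed number of Pareto optimal solutions in bicriteria integer optimization. In *IPCO*, 2007.

[Brunsch and Röglin, 2015] T. Brunsch and H. Röglin. Improved smoothed analysis of multiobjective optimization. *Journal of the ACM*, 62(1), 2015.

[Carbery and Wright, 2001] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8(3):233–248, 2001.

[Christ and Yannakakis, 2023] M. Christ and M. Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. In *STOC*, 2023. arXiv:2212.00083.

[Khonji, 2023] M. Khonji. Approximability and efficient algorithms for constrained fixed-horizon POMDPs with durative actions. *Artificial Intelligence*, 323, 2023.

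[Khonji *et al.*, 2019] M. Khonji, A. Jasour, and B. Williams. Approximability of constant-horizon constrained POMDP. In *IJCAI*, 2019.

[Lawler, 1979] E. L. Lawler. Fast approximation algorithms for knapsack problems. *Mathematics of Operations Research*, 4(4):339–356, 1979.

[Lueker, 1998] G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 12(1):51–62, 1998.

[McMahan, 2024] J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. In *NeurIPS*, 2024.

[Nemhauser and Ullmann, 1969] G. L. Nemhauser and Z. Ullmann. Discrete dynamic programming and capital allocation. *Management Science*, 15(9):494–505, 1969.

[Poupart *et al.*, 2015] P. Poupart, A. Malhotra, P. Pei, K.-E. Kim, B. Goh, and M. Bowling. Approximate linear programming for constrained partially observable Markov decision processes. In *AAAI*, 2015.

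[Reichman and Shinkar, 2015] D. Reichman and I. Shinkar. On percolation and NP-hardness. arXiv:1508.02071, 2015.

[Santana *et al.*, 2016] P. Santana, S. Thiébaux, and B. Williams. RAO\*: an algorithm for chance-constrained POMDPs. In *AAAI*, 2016.

[Spielman and Teng, 2004] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.

[Tovey, 1984] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1):85–89, 1984.

[Vafa and Vaikuntanathan, 2025] N. Vafa and V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517, 2025.
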